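\documentclass{article}
\usepackage[a4paper, margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{pr}[tm]{Proposition}
\theoremstyle{definition}
\newtheorem{assn}[tm]{Assumption}

\newcommand{\vmax}{v_{\max}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Fc}{\mathcal{F}}

\title{A short proof of the fastest way through a traffic light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A car with bounded speed, acceleration and braking approaches a red light that will turn green at a random time. Bal\'azs, Crane and Tallis showed that the trajectory with the earliest expected arrival is made of finitely many phases, in one of seventeen orders. We prove their theorem by a single pointwise comparison. It shows that the optimal trajectory is one Euler--Lagrange curve, continued by a line of maximum braking, and clipped between the slowest and fastest motions of the car. The seventeen orders can be read off from this formula. It also leads quickly to the solutions for the Uniform and Exponential distributions, including the critical velocity at which the driver should switch to full braking.
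\end{abstract}

\noindent
\textbf{MSC2020 subject classification:} 49K30, 49K45.

\section{Introduction}

\subsection{The problem}

You are driving at velocity $v_0$ when you notice that the traffic light a distance $d>0$ ahead is red. You do not know the time $T$ at which it will turn green, but you know the distribution of $T$. You can accelerate at any rate up to $\alpha$ and brake at any rate up to $\beta$. You may not reverse, exceed the speed limit $\vmax$, or pass the light while it is red. Once it is green, you drive as fast as you can to a destination at least $\vmax^2/(2\alpha)$ beyond it.
\begin{quote}
Which approach to the light gives the earliest expected arrival?
\end{quote}
Bal\'azs, Crane and Tallis \cite{BCT} answered this question. Their main result \cite[Theorem 4.3]{BCT} lists the possible shapes of an optimal approach, and the purpose of this paper is to give a short, self-contained proof of it.

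\subsection{The solution}

If the only constraint were the distance to the light, the best velocity would follow an explicit \emph{Euler--Lagrange curve}. The other constraints change this in two ways.
\begin{itemize}
\item The curve may become too steep for the brakes. In that case it is cut at one point and continued by a straight line of slope $-\beta$.
\item The result may be out of the car's reach. It is therefore clipped between the velocity under full braking and the velocity under full acceleration.
\end{itemize}
To prove this, we show that a curve of this form lies pointwise between the optimal trajectory and the Euler--Lagrange curve. Once distance has been priced by a Lagrange multiplier, any move towards the Euler--Lagrange curve is a strict improvement. So the curve we have found is the optimal trajectory itself.

Section \ref{sec:action} computes the cost, and Section \ref{sec:exists} shows that it has a unique minimiser. The main result is Theorem \ref{tm:main}. Sections \ref{sec:unif} and \ref{sec:exp} apply it to the Uniform and Exponential distributions.

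\subsection{The general setting}

We use the model of \cite{BCT}. Let $\alpha,\beta,\vmax>0$ and $0\le v_0\le\vmax$. The time $T$ takes values in $[0,q)$, where $0<q\le\infty$. It has finite mean, distribution function $F$, and a density $f$ that is bounded, positive and non-increasing on $[0,q)$. Unless otherwise stated, functions of time are defined on $[0,q)$, and integrals are over this interval.

A function $v$ is \emph{$(\alpha,\beta)$-Lipschitz} if $v(t)-\alpha t$ is non-increasing and $v(t)+\beta t$ is non-decreasing. A \emph{trajectory} is an $(\alpha,\beta)$-Lipschitz function $v$ with values in $[0,\vmax]$ and $v(0)=v_0$. It gives the velocity of the car for as long as the light stays red, and it is \emph{legal} if $\int v\le d$. Every trajectory lies between the two trajectories
\[
v^-(t)=\max(v_0-\beta t,\,0)\qquad\text{and}\qquad v^+(t)=\min(v_0+\alpha t,\,\vmax).
\]
As in \cite{BCT}, we assume that $\int v^-\le d<\int v^+$, so that the car can obey the light but cannot ignore it.

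We say that a function $w$ \emph{lies between} $v$ and $g$ if, for every $t$, the value $w(t)$ belongs to the closed interval with endpoints $v(t)$ and $g(t)$. The \emph{clipping} of a function $g$ is
\[
[g]=\max\bigl(v^-,\,\min(g,\,v^+)\bigr).
\]
It lies between $v$ and $g$ for every trajectory $v$, because $v^-\le v\le v^+$. If $g$ is $(\alpha,\beta)$-Lipschitz then $[g]$ is a trajectory, because maxima and minima preserve that property.

\subsection{Related work}

As reported in \cite{BCT}, the problem with unlimited braking was posed by P\'alv\"olgyi on MathOverflow, where Carneiro found the Euler--Lagrange curves for the Uniform and Exponential distributions. Gaspard and Vladimirsky \cite{GV} solve numerically a related problem in which the length of the green phase is uncertain.

The only earlier proof of the main theorem that we know is the one in \cite{BCT}. That paper is our source for the reduction in Section \ref{sec:action}, for the observation that moving towards an Euler--Lagrange curve lowers the cost \cite[Lemma 4.1]{BCT}, and for the balance condition that determines the critical velocity. Our curves $v^\pm$ are the walls of its tank of liquid. The proof there works with perturbations that preserve the distance travelled. It classifies the places where a trajectory can be raised or lowered, balances pairs of tent-shaped perturbations, selects a pressure level by a connectedness argument, and then examines how the pieces can be joined. A Lagrange multiplier frees us from preserving distance, and one comparison then replaces these steps.

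Both of our tools are familiar elsewhere. Obtaining a multiplier as the slope of a convex value function is standard; see Luenberger \cite[Chapter 8]{Lu}. The braking constraint says that $v(t)+\beta t$ is monotone. Enforcing monotonicity by flattening part of a function is known as pooling in isotonic regression \cite{BBBB} and as ironing in mechanism design \cite{My}. Closest to our argument is Tokarski \cite{To}, who solves screening problems by truncating the solution of the relaxed problem. Step 1 of our proof is a truncation of this kind. We prove what we need from both tools directly.

\section{The action and its Euler--Lagrange curves}\label{sec:action}

Let $x(t)=\int_0^t v$, and let $L$ be the position of the destination. After time $T$ the car accelerates at rate $\alpha$ until it reaches $\vmax$, so it arrives at time
\[
T+\frac{L-x(T)}{\vmax}+\frac{(\vmax-v(T))^2}{2\alpha\vmax}.
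\]
By Tonelli's theorem, $\mathbb{E}\,x(T)=\int(1-F)v$. The expected arrival time is therefore a constant plus $S(v)/(\alpha\vmax)$, where
\[
S(v)=\int\Bigl(\tfrac12 f\cdot(\vmax-v)^2-\alpha(1-F)\,v\Bigr)\di t .
\]
A trajectory is \emph{optimal} if it minimises $S$ among legal trajectories. The integrand is strictly convex and strictly decreasing in $v\in[0,\vmax]$. Its absolute value is at most $\vmax^2f+\alpha\vmax(1-F)$, which is integrable. Hence, on the convex set of trajectories, $S$ is bounded, strictly convex, strictly decreasing, and continuous along pointwise convergent sequences.

For $B\in\mathbb{R}$, the \emph{Euler--Lagrange curve} with parameter $B$ is
\[
E_B(t)=\vmax-\frac{B+\alpha F(t)}{f(t)} .
\]
These curves appear when we charge a price $\alpha+B>0$ per unit of distance. Completing the square gives
\begin{equation}\label{eq:square}
S_B(v):=S(v)+(\alpha+B)\int v=\int\Bigl(\tfrac12 f\cdot(v-E_B)^2+r_B\Bigr)\di t,
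\end{equation}
where the function $r_B$ does not depend on $v$, and the value $+\infty$ is allowed. Since $F$ is increasing and $f$ is non-increasing,
\begin{equation}\label{eq:mono}
\min(E_B,\,\vmax)=\vmax-\frac{\max(B+\alpha F,\,0)}{f}\quad\text{is non-increasing.}
\end{equation}

\section{Existence of a unique optimal trajectory}\label{sec:exists}

\begin{pr}
There is exactly one optimal trajectory.
\end{pr}

\begin{proof}
Legal trajectories exist, since $v^-$ is one. By the Arzel\`a--Ascoli theorem, a minimising sequence of them has a subsequence that converges pointwise to a trajectory. The limit is legal by Fatou's lemma and optimal by the continuity of $S$. It is unique because $S$ is strictly convex and the legal trajectories form a convex set.
\end{proof}

\section{Finding the optimal trajectory}\label{sec:main}

From now on $v$ denotes the optimal trajectory.

\subsection{Pricing the distance}

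\begin{lm}\label{lm:price}
Suppose that $d>\int v^-$. Then $\int v=d$, and for some $B>-\alpha$ the trajectory $v$ minimises $S_B$ among all trajectories, legal or not. No trajectory other than $v$ lies between $v$ and $E_B$.
\end{lm}

\begin{proof}
For $D\ge\int v^-$, let $\varphi(D)$ be the infimum of $S(w)$ over trajectories $w$ with $\int w\le D$. The function $\varphi$ is finite and convex, so it has a supporting line at the interior point $d$. Call its slope $-\mu$. Every trajectory $w$ with finite integral then satisfies
\begin{equation}\label{eq:support}
S(w)\ge\varphi\Bigl(\int w\Bigr)\ge S(v)-\mu\Bigl(\int w-d\Bigr).
\end{equation}
The trajectories $w_n=[n-\beta t]$ have finite integrals and converge pointwise to $v^+$. Since $S(v^+)<S(v)$, we have $S(w_n)<S(v)$ for large $n$. Such a $w_n$ cannot be legal, so \eqref{eq:support} forces $\mu>0$. Taking $w=v$ now gives $\int v=d$. With $B=\mu-\alpha$, inequality \eqref{eq:support} reads $S_B(w)\ge S_B(v)$, and this also holds when $\int w=\infty$.

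Finally, a trajectory $w\ne v$ between $v$ and $E_B$ would satisfy $|w-E_B|\le|v-E_B|$, strictly on some interval. By \eqref{eq:square} this would give $S_B(w)<S_B(v)$.
\end{proof}

\subsection{Phases of the optimal trajectory}

\begin{assn}\label{ass}
The density $f$ is continuous on $[0,q)$. For each $B>-\alpha$ there is a $\tau\in[0,q]$ such that $E_B(t)+\beta t$ is non-decreasing for $t\le\tau$ and non-increasing for $t\ge\tau$.
\end{assn}

The hypothesis of \cite[Theorem 4.3]{BCT} is that, for each $B$, the derivative $\dot E_B+\beta$ is always positive, always zero, always negative, or changes sign just once, from positive to negative. This implies Assumption \ref{ass}.

A \emph{phase} is an interval of positive length on which the trajectory has slope $\alpha$, has slope $-\beta$, follows an Euler--Lagrange curve, equals $\vmax$, or equals $0$. We denote these five types by $\alpha$, $\beta$, $\EL$, $\vmax$ and $0$.

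\begin{tm}[Bal\'azs, Crane and Tallis]\label{tm:main}
Under Assumption \ref{ass}, the optimal trajectory consists of finitely many phases, and the following hold.
\begin{enumerate}
\item[(a)] The phases of positive velocity come in one of seventeen orders: the fifteen non-empty subsequences of
\[
\alpha\leadsto\vmax\leadsto\EL\leadsto\beta,
\]
together with $\beta\leadsto\EL$ and $\beta\leadsto\EL\leadsto\beta$. A $0$ phase can only come last, and never directly after an $\alpha$ or $\vmax$ phase.
\item[(b)] If the Euler--Lagrange curves have slope at least $-\beta$ wherever they are positive, then the eight orders in which a $\beta$ phase follows another phase do not occur.
\item[(c)] If $q=\infty$, then the car stops at the light in finite time and ends with a $0$ phase. In particular, the orders $\alpha$, $\vmax$ and $\alpha\leadsto\vmax$ do not occur.
\end{enumerate}
\end{tm}

The eight orders in (b) are the boxed ones in \cite{BCT}. In that statement, a piece of Euler--Lagrange curve whose slope is exactly $-\beta$ may be counted as an $\EL$ phase. For finite $q$ the $0$ phase can be present or absent, as Section \ref{sec:unif} shows.

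\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1]
\draw[->] (0,0) -- (7.6,0) node[right] {$t$};
\draw[->] (0,0) -- (0,3.4);
\draw[domain=0:7,samples=60,smooth] plot (\x,{3-0.2*(\x-3.5)*(\x-3.5)});
\node[right] at (7,0.55) {$h=E+\beta t$};
\draw[dashed,thick,red] (0,1.1) -- (7,2.5);
\node[right,red] at (7,2.62) {$u=v+\beta t$};
\draw[blue,line width=1.6pt,domain=0:1.5,samples=20,smooth] plot (\x,{3-0.2*(\x-3.5)*(\x-3.5)});
\draw[blue,line width=1.6pt] (1.5,2.2) -- (7,2.2);
\node[right,blue] at (7,2.12) {$g+\beta t$};
\draw[dotted] (0,2.2) node[left] {$c$} -- (1.5,2.2) -- (1.5,0) node[below] {$s$};
\draw[dotted] (3.5,3) -- (3.5,0) node[below] {$\tau$};
\end{tikzpicture}
\caption{The comparison in Step 1. For any non-decreasing $u$, the thick curve lies between $u$ and $h$.}
\label{fig:cut}
\end{figure}

\begin{proof}
If $d=\int v^-$, then $v^-$ is the only legal trajectory and all the claims are clear. Otherwise take $B$ from Lemma \ref{lm:price} and write $E=E_B$.

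\smallskip
\noindent\emph{Step 1: cutting the Euler--Lagrange curve.}
Put $u(t)=v(t)+\beta t$ and $h(t)=E(t)+\beta t$. Thus $u$ is non-decreasing, while $h$ is non-decreasing up to $\tau$ and non-increasing afterwards; see Figure \ref{fig:cut}. Let
\[
c=\sup_t\,\min\bigl(u(t),\,h(t)\bigr).
\]
Let $s$ be the first time at which $h\ge c$, with $s=q$ if there is none, and define
\[
g(t)=\begin{cases}E(t),&t<s,\\ c-\beta t,&t\ge s.\end{cases}
\]
We have $s\le\tau$ because $c\le\sup h$, and $h(s)=c$ if $0<s<q$. So $g(t)+\beta t$ is continuous and non-decreasing.

We claim that $g$ lies between $v$ and $E$. This is trivial for $t<s$. For $t\ge s$ we need $c$ to lie between $u(t)$ and $h(t)$. The smaller of these is at most $c$ by definition. Suppose that the larger, $m$, were less than $c$. Then $h(t)<h(s)$, so $t>\tau$. Hence $h\le m$ from time $t$ onwards, while $u\le m$ up to time $t$. This gives $c\le m$, a contradiction.

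\smallskip
\noindent\emph{Step 2: clipping.}
Let $\gamma=\max(0,\min(g,\vmax))$. This continuous function is non-increasing by \eqref{eq:mono}, and $\gamma(t)+\beta t$ is non-decreasing by Step 1. Hence $[g]=[\gamma]$ is a trajectory. It lies between $v$ and $g$, and therefore between $v$ and $E$. By Lemma \ref{lm:price},
\begin{equation}\label{eq:formula}
v=[g]=\max\bigl(v_0-\beta t,\ \min(\gamma,\ v_0+\alpha t)\bigr).
\end{equation}

\noindent\emph{Step 3: reading off the phases.}
As $\gamma$ is non-increasing, its phases form a subsequence of $\vmax\leadsto\EL\leadsto\beta\leadsto0$. Its slope lies in $[-\beta,0]$, so \eqref{eq:formula} leaves two possibilities.
\begin{itemize}
\item If $\gamma(0)\ge v_0$, then $v=\min(\gamma,\,v_0+\alpha t)$. The car accelerates until it meets $\gamma$, if it ever does, and follows $\gamma$ from then on. This gives the subsequences of $\alpha\leadsto\vmax\leadsto\EL\leadsto\beta$. The empty one is excluded because $\int v=d>0$.
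\item If $\gamma(0)<v_0$, then $v=\max(\gamma,\,v_0-\beta t)$, and $\gamma$ has no $\vmax$ phase. The car brakes until it meets $\gamma$, if it ever does, and follows $\gamma$ from then on. This gives $\beta$, $\beta\leadsto\EL$ or $\beta\leadsto\EL\leadsto\beta$.
\end{itemize}
In both cases a $0$ phase can only come last, and by continuity it cannot directly follow an $\alpha$ or $\vmax$ phase. This proves (a).

For (b), skip Step 1 and take $g=E$. Then $\gamma$ is still continuous and non-increasing, and $\gamma(t)+\beta t$ is non-decreasing by the hypothesis of (b). Steps 2 and 3 apply as before. They give $v=[E]$, and now $\gamma$ has no $\beta$ phase.

For (c), note that $f(t)\to0$ and $B+\alpha F(t)\to B+\alpha>0$ as $t\to\infty$. So $E(t)\to-\infty$, and hence $g(t)\to-\infty$. By \eqref{eq:formula} the car stops in finite time, and it does so at the light because $\int v=d$.
\end{proof}

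\section{The Uniform case}\label{sec:unif}

Let $T$ be uniform on $[0,q)$. Then $E_B(t)=\vmax-qB-\alpha t$, so Assumption \ref{ass} holds. Suppose that $d>\int v^-$. If $\beta\ge\alpha$, then $v=[E_B]$ by the proof of (b). If $\beta<\alpha$, then $s=\tau=0$ in Step 1, so $v=[c-\beta t]$. In either case
\[
v=[\,b-\kappa t\,]\quad\text{for some }b\in\mathbb{R},\qquad\text{where }\kappa=\min(\alpha,\beta).
\]
The choice $b=0$ covers the remaining case $v=v^-$. These trajectories are pointwise non-decreasing in $b$, so the condition $\int v=d$ singles out one of them. It has a $0$ phase exactly when $q>v_0/\beta$ and $b<\kappa q$.

\section{The Exponential case}\label{sec:exp}

Let $f(t)=\lambda e^{-\lambda t}$, with $q=\infty$, and put $A=\vmax+\alpha/\lambda$. Then
\[
E_B(t)=A-\frac{\alpha+B}{\lambda}\,e^{\lambda t}.
\]
For $B>-\alpha$ this curve is strictly decreasing and strictly concave, so Assumption \ref{ass} holds. Its slope reaches $-\beta$ at the velocity $v_\beta=A-\beta/\lambda$. If $v_\beta\le0$, then $v$ is a clipped Euler--Lagrange curve, by the proof of (b). The next theorem treats the other case, and contains \cite[Theorem 6.1]{BCT}.

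\begin{tm}\label{tm:exp}
Suppose that $v_\beta>0$. Then the function
\[
\Fc(y)=(\beta+\lambda A)\Bigl(e^{-\lambda y/\beta}-1+\frac{\lambda y}{\beta}\Bigr)-\frac{\lambda^2y^2}{\beta}
\]
has exactly one positive zero $v_c$, and $v_\beta<v_c<A$. If the optimal trajectory contains $\EL\leadsto\beta$, then the switch happens at velocity $v_c$, and $v_c<\vmax$. In all cases, the optimal trajectory is the clipping of a time translate of
\[
G(t)=\begin{cases}A-(A-v_c)e^{\lambda t},&t\le0,\\ v_c-\beta t,&t\ge0.\end{cases}
\]
\end{tm}

The translates of $G$ are ordered, so again the condition $\int v=d$ determines $v$. The inequality $v_c>v_\beta$ says that the braking rate jumps at the switch.

\begin{proof}
\emph{The zero of $\Fc$.} For $t_0\ge0$ and $y>0$, let $\widetilde E(t)=A-(A-y)e^{\lambda(t-t_0)}$ be the Euler--Lagrange curve through $(t_0,y)$. Direct integration gives
\begin{equation}\label{eq:force}
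\int_{t_0}^{t_0+y/\beta}f(t)\,\bigl(y-\beta(t-t_0)-\widetilde E(t)\bigr)\di t=\frac{e^{-\lambda t_0}}{\lambda}\,\Fc(y).
\end{equation}
For $y=v_\beta$ the integrand is positive, since the line is tangent to the strictly concave curve $\widetilde E$. For $y=A$ it is negative. So $\Fc(v_\beta)>0>\Fc(A)$. With $U=\lambda y/\beta$, Taylor's formula gives
\[
\frac{\Fc(y)}{U^2}=(\beta+\lambda A)\int_0^1(1-\theta)e^{-\theta U}\di\theta-\beta,
\]
which is strictly decreasing in $y$. Thus $\Fc$ has a single positive zero $v_c$, which lies in $(v_\beta,A)$, and $\Fc$ is negative beyond it.

\smallskip
\noindent\emph{The final braking phase.} If $v=v^-$, any translate of $G$ far enough to the left will do. Otherwise we use the notation of Step 1. Here $h$ is strictly concave and $s\le\tau<\infty$. Since $g\le c-\beta t$ and $[g]\ne v^-$, we have $c>v_0$. Also $g(s)>0$: it equals $c$ if $s=0$, and it equals $E(s)\ge E(\tau)=v_\beta$ if $s>0$. So $v$ has a final $\beta$ phase, on the non-empty interval
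\[
I=\{t>s:\ 0<c-\beta t<v^+(t)\}=(t_0,\,c/\beta).
\]
Note that $t_0>0$, because $c>v^+(0)$. Let $y=v(t_0)=c-\beta t_0$.

For $b\le h(\tau)$, define $g_b$ in the same way as $g$, with $b$ in place of $c$. Explicitly,
\[
g_b(t)=\min\bigl(h(\min(t,\tau)),\,b\bigr)-\beta t .
\]
As in Step 2, $[g_b]$ is a trajectory. The value $[g_b](t)$ is $1$-Lipschitz in $b$ and vanishes for $t\ge h(\tau)/\beta$. For all but finitely many $t$, its derivative at $b=c$ is $\mathbf{1}_I(t)$. Hence, by \eqref{eq:square} and dominated convergence, the derivative of $S_B([g_b])$ at $b=c$ is
\[
\Pi=\int_I f\cdot(v-E)\di t=\int_I f\cdot(c-h)\di t .
\]
These derivatives are taken from the left if $c=h(\tau)$.

Lowering $b$ cannot reduce $S_B$, so $\Pi\le0$. As $h$ is not constant on $I$, it must exceed $c$ somewhere in $I$. This has two consequences. First, $c<h(\tau)$, so $b$ can also be raised, and $\Pi=0$. Second, $h(t_0)\ge c$ by concavity, since $h(s)\ge c$. This means that $E\ge\widetilde E$. Comparing $\Pi$ with \eqref{eq:force}, we obtain $\Fc(y)\ge0$, and so $y\le v_c$.

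If $t_0=s$, then $E=\widetilde E$, so $\Fc(y)=0$. Thus $y=v_c$, and $g$ is itself a translate of $G$. If $t_0>s$, then $y=v^+(t_0)$. Both $g$ and the translate of $G$ through $(t_0,y)$ are then at least $v^+$ before $t_0$ and equal to $c-\beta t$ afterwards, so both have clipping $v$. In this second case $v$ has no $\EL$ phase. Hence a switch $\EL\leadsto\beta$ can only happen at velocity $v_c$. When it does, $v_c<\vmax$ because $E$ is strictly decreasing.
\end{proof}

\section{Discussion}

Formula \eqref{eq:formula} describes the optimal trajectory by two numbers: the price of distance $\alpha+B$ and the level $c$ of the cut. The seventeen orders record which parts of one curve survive the clipping.

The proof uses no derivative of $f$, and it needs Assumption \ref{ass} only for the value of $B$ supplied by Lemma \ref{lm:price}. That lemma holds without the assumption. If $E_B(t)+\beta t$ has several peaks, the analogy with isotonic regression suggests that several separate braking phases can appear. We have not pursued that case.

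\begin{thebibliography}{9}

\bibitem{BCT}
M.~Bal\'azs, E.~Crane and A.~Tallis.
\newblock The fastest way through a traffic light.
\newblock arXiv:2511.09530, 2025. Numbering refers to the version dated October 2026.

\bibitem{BBBB}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk.
\newblock \emph{Statistical Inference under Order Restrictions}.
\newblock Wiley, 1972.

\bibitem{GV}
M.~E. Gaspard and A.~Vladimirsky.
\newblock Optimal driving under traffic signal uncertainty.
\newblock arXiv:2201.04521, 2022.

\bibitem{Lu}
D.~G. Luenberger.
\newblock \emph{Optimization by Vector Space Methods}.
\newblock Wiley, 1969.

\bibitem{My}
R.~B. Myerson.
\newblock Optimal auction design.
\newblock \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{To}
F.~Tokarski.
\newblock Ironing without concavification.
\newblock arXiv:2402.11881, 2024; revised January 2026.

\end{thebibliography}

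\end{document}
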